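\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Laguerre Sieve Estimation of Incubation and Generation Times Without Tail Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributions of the incubation period and the generation time can be estimated from $n$ transmission pairs by maximising the likelihood over squared Laguerre series of degree $m$. Kreiss and Van Keilegom bounded the Hellinger error of this estimator under conditions on smoothness and on the tails of a likelihood ratio. We prove a finite sample bound for the same estimator which needs neither condition and allows for misspecification. Both terms of the earlier bound improve. Up to a logarithm, the approximation error enters with power one instead of a power below $1/2$, and the dimension $m$ can be replaced by $\sqrt{mR}$, where $R$ is a quantile of the onset times. We show that the estimator is consistent for all distributions if and only if $m\to\infty$ and $m=o(n^2)$, and that its rates on Sobolev--Laguerre classes, taken uniformly over the exposure distribution, are minimax up to a logarithm.
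\end{abstract}

\textbf{Keywords:} Laguerre Polynomials, Sieve Maximum Likelihood, Oracle Inequality, Minimax Rates, Epidemics

\section{Introduction}
The spread of an infectious disease is shaped by two waiting times: the incubation period $I$, from infection to first symptoms, and the generation time $G$, from one infection to the next. For instance, if the incidence grows at exponential rate $r$, then the basic reproduction number is $R_0=1/\IE(e^{-rG})$ \citep{WL07}. Neither time is observed. What can be recorded early in an outbreak are the symptom onsets of an infector and an infectee, together with a window in which the infector was exposed.

\citet{KVK22} proposed to model each of the two densities as $e^{-x}$ times the square of a polynomial of degree $m$, and to maximise the likelihood of $n$ such pairs. Write $f_0$ for the density of one observation, $\hat f_n$ for the fitted density and $\rho_H$ for the Hellinger distance. Their main result, Theorem 4.1, takes $m=n^\beta$ and states that
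\begin{equation}
\label{eq:old}
\rho_H(\hat f_n,f_0)=O_P\left(\max(n^{-\gamma},b_n^\alpha)\right),\qquad \gamma>0,\quad 0<\beta\leq1-2\gamma.
\end{equation}
Here $b_n$ is the Hellinger error made by truncating the Laguerre series of the square roots of the two densities. Besides a differentiability condition, it is assumed that $\alpha\in(0,1/2)$ and that the density $f_n$ built from the truncated series satisfies
\begin{equation}
\label{eq:tail}
\limsup_{n\to\infty}\int(f_0/f_n)^{\frac{\alpha}{1-\alpha}}f_0<\infty.
\end{equation}
This forces $I$ to have an exponential moment (Remark \ref{rem:tail}). It therefore excludes the log-normal distribution, a standard model for incubation periods.

Our main contribution is Theorem \ref{thm:main}, which leaves the estimator unchanged and drops both conditions. It shows that, with exponentially high probability, $\rho_H(\hat f_n,f_0)^2$ is at most an absolute constant times $\delta\log(1/\delta)$, where
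$$\delta=a^2+\min\left\{\frac mn,\ \inf_{R>0}\left(\IP(\text{an onset time exceeds }R)+\frac{\sqrt{mR}+\log n}{n}\right)\right\}$$
and $a\leq\sqrt3\,b_n$ is the Hellinger distance from $f_0$ to the sieve. The estimator is thus consistent for arbitrary densities whenever $m\to\infty$ and $m=o(n^2)$, even though it may have many more parameters than observations. We prove that this range is exact. For compactly supported variables and smoothness $s$, the squared error is of order $n^{-2s/(2s+1)}\log n$, whereas the exponent obtained from \eqref{eq:old} is below $s/(s+2)$. A minimax lower bound shows that our exponents cannot be improved by any estimator in a statement which covers all exposure distributions.

The general theory of sieve maximum likelihood does not give these results. The bound \eqref{eq:old} rests on Theorem 4 of \citet{WS95}. Under \eqref{eq:tail}, their Theorem 5 can be used to raise the power of $b_n$ to one, up to logarithms. Together with the dimension $m$, this leads to the exponent $s/(s+1)$. The recent Theorem 8 of \citet{K26} asks only for a truncated second moment of the log-likelihood ratio. All of these theorems need a finite Kullback--Leibler divergence, which may fail in our setting. Bounds in terms of the Hellinger approximation error alone are false for maximum likelihood in general \citep{B06}. They hold for $\rho$-estimators, and hence for maximum likelihood on convex models \citep{BB18}, but the present sieve is not convex. Squared polynomial sieves go back to \citet{GN87}, with rates in \citet{FG96}. A variance of order $\sqrt m/n$ is known for linear Laguerre projection estimators in $L^2$ \citep{CG18}. Our term $\sqrt{mR}/n$ is its counterpart for the likelihood. Limit theory for the nonparametric maximum likelihood estimator of the incubation distribution alone can be found in \citet{G22}.

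Sections \ref{sec:model} and \ref{sec:method} recall the model and the estimator. Section \ref{sec:theory} contains the main theorem, its consequences and its proof, and Section \ref{sec:conclusion} lists what remains open. The other proofs are in the Appendix.

\section{Model}
\label{sec:model}
The first person of a pair is infected at a time $T_1$ in the exposure window $[0,W]$, at a location $C$. The second person is infected at time $T_1+G$. With incubation periods $I_1$ and $I_2$, their symptoms begin at
$$S_1=T_1+I_1,\qquad S_2=T_1+G+I_2.$$
The data are independent copies $Y_1,\dots,Y_n$ of $Y=(S_1,S_2,W,C)$. We use the model of \citet{KVK22}.

\medskip\noindent\textbf{Assumption (M):} Model\\
\emph{The variables $(W,C,T_1)$, $I_1$, $I_2$ and $G$ are independent. Both $I_1$ and $I_2$ have a density $\phi_I$ on $[0,\infty)$, and $G$ has a density $\phi_G$ on $[0,\infty)$. The window $W$ has a density and is independent of $C$, which takes finitely many values. Given $(W,C)=(w,c)$, the time $T_1$ has a known density $\phi_{T_1}(\cdot|w,c)$ on $[0,w]$.}
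\medskip

We call the law of $(W,C,T_1)$ the \emph{design}. In the original formulation $\phi_{T_1}(t|w,c)$ is proportional to a function $h(w-t|c)$. We do not need this form, but all our examples have it. If $h$ is exponential, the estimator depends on $W$ only through $\min(W,S_1)$ \citep[Lemma 3.3]{KVK22}.

Let $\mu$ be the product of Lebesgue measure on $[0,\infty)^2$ and the law of $(W,C)$. For non-negative functions $\phi_1,\phi_2$ which vanish on $(-\infty,0)$, put
\begin{equation}
\label{eq:f}
f_{\phi_1,\phi_2}(x_1,x_2,w,c):=\int_0^\infty\!\!\int_0^w\phi_{T_1}(t|w,c)\phi_1(x_1-t)\phi_1(x_2-t-y)\phi_2(y)\,dt\,dy.
\end{equation}
Under (M), $Y$ has the $\mu$-density $f_0=f_{\phi_I,\phi_G}$. The main theorem uses only the following consequence of (M).

\medskip\noindent\textbf{Assumption (P):} Positivity\\
\emph{$Y$ has a $\mu$-density $f_0$, and $\int_0^{\min(S_1,S_2)}\phi_{T_1}(t|W,C)\,dt>0$ almost surely.}
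\medskip

The second part only rules out observations whose likelihood is zero for all $\phi_1,\phi_2$.

We write $\rho_H(f,g)^2=\int(\sqrt f-\sqrt g)^2\leq2$. Recall that $\rho_H$ bounds the total variation distance, that it does not increase under measurable maps, and that $\rho_H^2$ is subadditive over product measures. Since $Y$ is a function of $(W,C,T_1)$, $I_1$, $I_2$ and $G$, all densities $\phi_1,\phi_2,\psi_1,\psi_2$ satisfy
\begin{equation}
\label{eq:dp}
\rho_H(f_{\phi_1,\phi_2},f_{\psi_1,\psi_2})^2\leq2\rho_H(\phi_1,\psi_1)^2+\rho_H(\phi_2,\psi_2)^2.
\end{equation}

\section{Methodology}
\label{sec:method}
Let $L_k(x)=\sum_{i=0}^k\binom ki(-x)^i/i!$ be the Laguerre polynomials. The functions $\ell_k(x)=e^{-x/2}L_k(x)\Ind(x\geq0)$ form an orthonormal basis of $L^2[0,\infty)$. Denote by $\Pi_m$ the projection onto the span of $\ell_0,\dots,\ell_m$ and by $\Theta_m$ the unit sphere of $\IR^{m+1}$. The sieve consists of the densities
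$$\phi_\theta:=u_\theta^2,\qquad u_\theta:=\sum_{k=0}^m\theta^{(k)}\ell_k,\qquad\theta\in\Theta_m.$$
We measure smoothness by the Sobolev--Laguerre norms \citep[cf.][]{BT09}
$$\|u\|_{(s)}^2:=\sum_{k\geq0}(k+\tfrac12)^s\langle u,\ell_k\rangle^2,\qquad s>0.$$
The operator $\cD u=-(xu')'+xu/4$ satisfies $\cD\ell_k=(k+\frac12)\ell_k$. If $u$ is the sum of a function in $C_c^\infty(0,\infty)$ and a finite combination of the $\ell_k$, integration by parts therefore gives
\begin{equation}
\label{eq:norms}
\|u\|_{(1)}^2=\int_0^\infty x\left(u'(x)^2+\tfrac14u(x)^2\right)dx,\qquad\|u\|_{(2j)}=\|\cD^ju\|_2,\quad j=1,2,\dots
\end{equation}

\begin{lemma}
\label{lem:approx}
Let $\phi$ be any density on $[0,\infty)$ and $u=\sqrt\phi$. Then, for $m\geq1$,
$$\min_{\theta\in\Theta_m}\rho_H(\phi,\phi_\theta)^2\leq2\|u-\Pi_mu\|_2^2\leq2m^{-s}\|u\|_{(s)}^2.$$
In particular, the left hand side always tends to zero as $m\to\infty$.
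\end{lemma}
\begin{proof}
We may assume $z:=\|\Pi_mu\|_2>0$. For $v=\Pi_mu/z$ we have $\|u-|v|\|_2^2\leq\|u-v\|_2^2=2(1-z)\leq2(1-z^2)$. The second inequality is immediate.
\end{proof}

Fix degrees $m_1,m_2\geq1$. For $\theta=(\theta_1,\theta_2)\in\Theta:=\Theta_{m_1}\times\Theta_{m_2}$ and $A\subseteq\{1,\dots,n\}$ let
$$f_\theta:=f_{\phi_{\theta_1},\phi_{\theta_2}},\qquad\cL_A(\theta):=\sum_{i\in A}\log f_\theta(Y_i),\qquad\cL_n:=\cL_{\{1,\dots,n\}}.$$
The estimator $\hat\theta$ is any measurable maximiser of $\cL_n$ over the compact set $\Theta$. Under (P) the maximum is almost surely finite, because $\phi_1=\phi_2=\ell_0^2$ has positive likelihood. We set $\hat f_n=f_{\hat\theta}$, $\hat\phi_{I,n}=\phi_{\hat\theta_1}$ and $\hat\phi_{G,n}=\phi_{\hat\theta_2}$. The estimated and true distribution functions are $\hat F_{I,n},\hat F_{G,n}$ and $F_I,F_G$.

\section{Theory}
\label{sec:theory}
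Our main result holds for every sample size and every design.

\begin{theorem}
\label{thm:main}
Suppose that (P) holds. Let $m=\max(m_1,m_2)$ and $a=\min_{\theta\in\Theta}\rho_H(f_\theta,f_0)$. Let $\delta\in(0,1/2]$ satisfy $a^2\leq\delta$ and at least one of the following conditions:
\begin{enumerate}
\item[(i)] $m\leq n\delta$;
\item[(ii)] $\IP(\max(S_1,S_2)>R)\leq\delta$ and $\sqrt{mR}+\log(1/\delta)\leq n\delta$ for some $R>0$.
\end{enumerate}
Then
$$\IP\left(\rho_H(\hat f_n,f_0)^2>1700\,\delta\log\frac1\delta\right)\leq3e^{-n\delta}.$$
\end{theorem}

The constant has not been optimised. We first draw some consequences, and then prove the theorem in Section \ref{subsec:proof}.

\subsection{Discussion of Theorem \ref{thm:main}}
\label{subsec:discussion}
\begin{remark}[Comparison with \eqref{eq:old}]
Under (M) we have $a^2\leq3b_n^2$ by \eqref{eq:dp}. For $m=n^\beta$, case (i) alone gives
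$$\rho_H(\hat f_n,f_0)=O_P\left(b_n\sqrt{\log(1/b_n)}+\sqrt{n^{\beta-1}\log n}\right).$$
This is of smaller order than \eqref{eq:old} for all $\alpha<1$ and $\beta<1-2\gamma$. On the boundary $\beta=1-2\gamma$, case (i) leaves a factor $\sqrt{\log n}$. The same factor is present, and is not absorbed, in the entropy estimate used to derive \eqref{eq:old}.
\end{remark}

\begin{remark}[Tails]
\label{rem:tail}
Assume (M) and let $X=(S_1-W)_+$, so that $I_1-W\leq X\leq I_1$. Then $\int e^{X/2}f_\theta\,d\mu<\infty$ for every $\theta$, and by H\"older's inequality
$$\IE\left(e^{\alpha X/2}\right)\leq\left(\int(f_0/f_\theta)^{\frac\alpha{1-\alpha}}f_0\,d\mu\right)^{1-\alpha}\left(\int e^{X/2}f_\theta\,d\mu\right)^\alpha.$$
As $I_1$ and $W$ are independent, \eqref{eq:tail} implies $\IE(e^{\alpha I_1/2})<\infty$. Similarly, the entropy inequality $\IE(X/2)\leq\IE\log(f_0/f_\theta)(Y)+\log\int e^{X/2}f_\theta\,d\mu$ shows that the Kullback--Leibler divergence to every $f_\theta$ is infinite when $\IE(I_1)=\infty$. Theorem \ref{thm:main} covers all these cases.
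\end{remark}

The theorem does not require (M), which is useful because some reported pairs may not be true transmission pairs. If the onset times of a fraction $\eta$ of the pairs follow any other conditional density compatible with (P), then $f_0$ moves by at most $\sqrt{2\eta}$ in Hellinger distance. This adds a term of order $\eta\log(1/\eta)$ to the bound for the squared error.

We now turn to consistency. The remaining results of this subsection are proved in Section \ref{app:discussion}.

\begin{theorem}
\label{thm:consistency}
\begin{enumerate}
\item[(a)] Suppose that (M) holds, and that $m_{j,n}\to\infty$ and $m_{j,n}=o(n^2)$ for $j=1,2$. Then, almost surely,
$$\rho_H(\hat f_n,f_0)\to0,\qquad\|\hat F_{I,n}-F_I\|_\infty\to0,\qquad\|\hat F_{G,n}-F_G\|_\infty\to0.$$
\item[(b)] Let $m_{1,n}=m_{2,n}=m_n$, and suppose that $m_n\not\to\infty$ or $m_n/n^2\not\to0$. Then there is a model satisfying (M), with $W$, $T_1/W$, $I_1$ and $G$ uniformly distributed, in which $\rho_H(\hat f_n,f_0)$ does not tend to zero in probability.
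\end{enumerate}
\end{theorem}

Part (a) also dispenses with Assumption (C) on characteristic functions, under which \citet{KVK22} obtained consistency of the distribution functions.

To state rates, let $s>0$ and $q\in[s,\infty]$. For a random variable $X\geq0$ write $\|X\|_q=(\IE X^q)^{1/q}$, with the essential supremum for $q=\infty$. Let $\cS(s,q,M)$ be the class of densities $\phi$ such that $\|\sqrt\phi\|_{(s)}\leq M$ and $\|X\|_q\leq M$ for $X\sim\phi$. Define
$$\delta_n:=n^{-1/\left(1+\frac1{2s}+\frac1{2q}\right)}.$$
Thus $\delta_n=n^{-s/(s+1)}$ for $q=s$ and $\delta_n=n^{-2s/(2s+1)}$ for $q=\infty$.

\begin{theorem}
\label{thm:rates}
Suppose that (M) holds.
\begin{enumerate}
\item[(a)] Let $n\geq2$ and $m_1=m_2\in[\delta_n^{-1/s},2\delta_n^{-1/s}]$. If $\phi_I,\phi_G\in\cS(s,q,M)$ and $\|W\|_q\leq M$, then
$$\IE\rho_H(\hat f_n,f_0)^2\leq\kappa\,\delta_n\log n,$$
where $\kappa$ depends only on $s$ and $M$. For $q=s$ the moment conditions can be omitted.
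\item[(b)] There is $M_0(s)$ with the following property. For every $w_0>0$ there are $\kappa'>0$ and $n_0$, depending only on $(s,q,w_0)$, such that for every design, $M\geq M_0(s)$ and $n\geq n_0$,
$$\inf_{\tilde f}\ \sup_{\phi_I,\phi_G\in\cS(s,q,M)}\IE\rho_H(\tilde f,f_0)^2\geq\kappa'\,\delta_n\,\IP\left(W\leq w_0\delta_n^{\frac1{2s}-\frac1{2q}}\right).$$
The infimum is over all density estimators, which may depend on the design.
\end{enumerate}
\end{theorem}

For $q=s$, the probability in (b) is a positive constant once $w_0$ is large. So on Sobolev--Laguerre balls the estimator is minimax up to the factor $\log n$ for \emph{every} design. For $q>s$ it is minimax up to the same factor uniformly over the designs allowed in (a): take $W$ uniform on $[0,\delta_n^{1/(2s)-1/(2q)}]$. The power of $n$ is also optimal for a fixed design with $\IP(W\leq w)=1/\log(e/w)$, $0<w\leq1$.

\begin{remark}
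The simulations of \citet{KVK22} use an exponential $W$, a log-normal $I$ and a Weibull $G$ with shape $2.826$. There \eqref{eq:tail} fails by Remark \ref{rem:tail}. However, all moments are finite, and both square root densities satisfy $\|u\|_{(2)}=\|\cD u\|_2<\infty$, the latter because the shape exceeds $2$. With $m_1=m_2=\lceil n^{2/5}\rceil$, $R=n^\eta$ and $\delta=n^{-4/5+\eta}$, Theorem \ref{thm:main} gives $\rho_H(\hat f_n,f_0)=O_P(n^{-2/5+\eta})$ for every small $\eta>0$.
\end{remark}

The degree can be chosen without knowing $s$ and $q$ by the selection rule of \citet{BB18}. Suppose that there are $2n$ observations. For each power of two $m\leq2n^2$, let $\hat f^{(m)}$ be the estimator with $m_1=m_2=m$ computed from the first $n$ of them. Let $\hat m$ minimise $\max_{m'}T(m,m')$, where, with $0/0=0$,
$$T(m,m'):=\sum_{i=n+1}^{2n}\frac{\hat f^{(m')}(Y_i)^{1/2}-\hat f^{(m)}(Y_i)^{1/2}}{\hat f^{(m')}(Y_i)^{1/2}+\hat f^{(m)}(Y_i)^{1/2}}.$$

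\begin{corollary}
\label{cor:adapt}
The estimator $\hat f^{(\hat m)}$ satisfies the bound of Theorem \ref{thm:rates}(a), with a larger $\kappa$, simultaneously for all $s$, $q$ and $M$.
\end{corollary}

Finally, every rate for $\rho_H$ passes to the plug-in estimator of the reproduction number.

\begin{corollary}
\label{cor:R}
Under (M), for every $r>0$,
$$\left|\int_0^\infty e^{-rt}\hat\phi_{G,n}(t)\,dt-\IE\left(e^{-rG}\right)\right|\leq\frac{2\rho_H(\hat f_n,f_0)}{\IE(e^{-rS_1})}.$$
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}
The main step is to show that $\hat\theta$ still almost maximises the likelihood after any small set of observations is deleted, at a cost which depends neither on their values nor on $m$. We then delete the observations with a large likelihood ratio and those with a late onset. For the remaining ones, the sieve behaves like a model of dimension $\sqrt{mR}$.

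\begin{definition}
A quadratic family of dimension $D\geq2$ is a family of densities $\psi_\vartheta(x)=\vartheta^\top\Gamma(x)\vartheta$ on $[0,\infty)$, indexed by the unit vectors $\vartheta\in\IR^D$. Here $\Gamma$ is bounded and measurable, $\Gamma(x)$ is symmetric and positive semi-definite, and $\int_0^\infty\Gamma(x)\,dx$ is the identity matrix.
\end{definition}

The sieve of degree $m$ is a quadratic family of dimension $m+1$. For any two quadratic families, \eqref{eq:f} shows that $f_{\psi_{\vartheta_1},\psi_{\vartheta_2}}(Y_i)$ is a non-negative polynomial, homogeneous of degree $4$ in $\vartheta_1$ and of degree $2$ in $\vartheta_2$. We average the logarithms of such polynomials along great circles. For $\epsilon\in(0,1/2]$ and $z_0=1-2\epsilon$, let $\tau,\tau_1,\tau_2$ be independent angles with the Poisson density
$$\frac1\pi\,\frac{1-z_0^2}{|1-z_0e^{2it}|^2},\qquad|t|<\frac\pi2.$$
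This density is at most $1/(\pi\epsilon)$. Moreover $\IE\cos(2\tau)=z_0$, so that $\IE\sin^2\tau=\epsilon$.

\begin{lemma}
\label{lem:angle}
Let $Q$ be a homogeneous polynomial of degree $N$ in two variables and $p(t)=|Q(\cos t,\sin t)|$. Then
$$\IE\log p(\tau)\geq\log p(0)-2N\epsilon\qquad\text{and}\qquad\IE\log p(\tau)\geq\log\max_tp(t)-N\log\frac1\epsilon.$$
\end{lemma}
\begin{proof}
We may assume $Q\neq0$. We have $p(t)=|F(e^{2it})|$ for a complex polynomial $F$ of degree at most $N$. For $|z|=1$, a factor $|z-z_1|$ equals $|1-\bar z_1z|$, and also $|z_1||1-z/z_1|$ if $z_1\neq0$. Hence $p(t)$ is a constant times a product of $N$ factors $|1-\zeta e^{2it}|$ with $|\zeta|\leq1$, and it suffices to treat one factor. Poisson's formula gives
$$\IE\log|1-\zeta e^{2i\tau}|=\log|1-z_0\zeta|,$$
where the case $|\zeta|=1$ follows by dominated convergence. The second claim holds because $|1-z_0\zeta|\geq2\epsilon\geq\epsilon|1-\zeta e^{2it}|$ for all $t$. For the first claim we may assume $\zeta\neq1$. Since $\operatorname{Re}(1-\zeta)^{-1}\geq1/2$,
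$$\left|\frac{1-z_0\zeta}{1-\zeta}\right|=\left|z_0+\frac{1-z_0}{1-\zeta}\right|\geq\frac{1+z_0}2=1-\epsilon\geq e^{-2\epsilon}.$$
This proves the lemma.
\end{proof}

The last estimate is the one behind the inequality of \citet{R60}. Now let $F\geq0$ be a polynomial which is homogeneous of degrees $4$ and $2$ in two vector arguments, and let
$$p(t_1,t_2)=F(\vartheta_1\cos t_1+v_1\sin t_1,\ \vartheta_2\cos t_2+v_2\sin t_2)$$
for fixed vectors $\vartheta_j,v_j$. Applying Lemma \ref{lem:angle} to one angle after the other gives
\begin{align}
\IE\log p(\tau_1,\tau_2)&\geq\log p(0,0)-12\epsilon,\label{eq:near}\\
\IE\log p(\tau_1,\tau_2)&\geq\log\max p-6\log(1/\epsilon).\label{eq:far}
\end{align}
The next lemma is a likelihood version of the known lower bounds for the norm of a product of polynomials \citep[see][]{BST98,PR09}.

\begin{lemma}[Deletion]
\label{lem:delete}
Consider any data with $\cL_n(\hat\theta)>-\infty$. If $A\subseteq\{1,\dots,n\}$ omits $k$ indices, then for all $\theta\in\Theta$ and $\epsilon\in(0,1/2]$,
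$$\cL_A(\hat\theta)\geq\cL_A(\theta)-12n\epsilon-6k\log(1/\epsilon).$$
\end{lemma}
\begin{proof}
Choose unit vectors $v_j\perp\theta_j$ such that $\hat\theta_j$ lies on the great circle $t\mapsto\theta_j\cos t+v_j\sin t$. Let $V\in\Theta$ have the components $\theta_j\cos\tau_j+v_j\sin\tau_j$. Keep the data fixed, and use \eqref{eq:near} for $i\in A$ and \eqref{eq:far} for $i\notin A$. This gives
$$\cL_A(\hat\theta)+\cL_{A^c}(\hat\theta)\geq\IE\cL_n(V)\geq\cL_A(\theta)-12n\epsilon+\cL_{A^c}(\hat\theta)-6k\log(1/\epsilon).$$
The term $\cL_{A^c}(\hat\theta)$ is finite and cancels.
\end{proof}

We need two further lemmas, which are proved in Section \ref{app:proof}. The first takes the place of bracketing. It uses the change of measure argument known from \citet{Z06}, with the perturbation introduced above.

\begin{lemma}
\label{lem:uniform}
Take two quadratic families of dimensions $D_1,D_2$, and write $g_\vartheta=f_{\psi_{\vartheta_1},\psi_{\vartheta_2}}$. Let $B\supseteq\{f_0=0\}$ be measurable, $\epsilon\in(0,1/2]$ and $x>0$. With probability at least $1-e^{-x}$, all $\vartheta=(\vartheta_1,\vartheta_2)$ satisfy
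$$\sum_{i:Y_i\notin B}\log\frac{g_\vartheta}{f_0}(Y_i)\leq-\frac n2\rho_H(g_\vartheta,f_0)^2+2n\IP(Y\in B)+18n\epsilon+2(D_1+D_2)\log\frac1\epsilon+2x.$$
\end{lemma}

The second reduces the dimension. For a density $\phi$, let
$$\phi^R:=\phi\Ind_{[0,R]}+\frac1R\left(\int_R^\infty\phi\right)\Ind_{(R,2R]}.$$

\begin{lemma}
\label{lem:reduce}
Let $m\geq1$, $R>0$, and let $d\geq e^2\sqrt{2mR}$ be an integer. There is a quadratic family of dimension $d+2$ such that every $\phi_\theta^R$, $\theta\in\Theta_m$, is bounded everywhere by $\exp(e^{-d}/3)\psi_\vartheta$ for some $\vartheta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda=\log(1/\delta)\geq\log2$.

\emph{Step 1: Reduction of the sieve.} In case (ii), let $K=\{x_1\leq R,\,x_2\leq R\}$ and $f_\theta^R=f_{\phi^R_{\theta_1},\phi^R_{\theta_2}}$. Apply Lemma \ref{lem:reduce} with $d=\lceil e^2\sqrt{2mR}+\Lambda\rceil$. The sieves are nested, so one family serves for both degrees. Its dimension is at most $e^2\sqrt2\,n\delta+3\leq15n\delta$, because $n\delta\geq\log2$. By \eqref{eq:f} and $e^{-d}\leq\delta$, for every $\theta$ there is $\vartheta$ such that
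\begin{equation}
\label{eq:dominate}
f_\theta=f_\theta^R\ \text{ on }K,\qquad f_\theta^R\leq e^\delta g_\vartheta\ \text{ everywhere}.
\end{equation}
In case (i), let $K$ be the whole sample space, let $f_\theta^R=f_\theta$, and use the two sieves themselves as quadratic families. Then \eqref{eq:dominate} and $D_1,D_2\leq15n\delta$ hold as well.

\emph{Step 2: The deleted observations.} Let $f^*=f_{\theta^*}$ attain the minimum $a$, and define
$$B=K^c\cup\{f_0>4f^*\}\cup\{f_0=0\},\qquad A=\{i:Y_i\notin B\},\qquad k=n-|A|.$$
On $\{f_0>4f^*\}$ we have $f_0\leq4(\sqrt{f_0}-\sqrt{f^*})^2$. Hence $\IP(Y\in B)\leq\delta+4a^2\leq5\delta$ and $\IE(e^k)\leq\exp(5(e-1)n\delta)$. With probability at least $1-e^{-n\delta}$ we therefore have
\begin{equation}
\label{eq:E1}
k\leq10n\delta.
\end{equation}
On $B^c$, the ratio $z=\sqrt{f^*/f_0}$ is at least $1/2$, so $1/z-1\leq(1-z)+2(1-z)^2$. Moreover $\int\sqrt{f_0}(\sqrt{f_0}-\sqrt{f^*})\,d\mu=a^2/2$, and the part of this integral over $B$ is at most $a\sqrt{\IP(Y\in B)}$ in absolute value. Thus
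$$\int_{B^c}\left(\sqrt{f_0/f^*}-1\right)f_0\,d\mu\leq\frac{a^2}2+a\sqrt{5\delta}+2a^2\leq5\delta.$$
It follows that $\IE\prod_{i\in A}\sqrt{f_0/f^*}(Y_i)\leq e^{5n\delta}$. So, with probability at least $1-e^{-n\delta}$,
\begin{equation}
\label{eq:E2}
\sum_{i\in A}\log\frac{f^*}{f_0}(Y_i)\geq-12n\delta.
\end{equation}
Finally, Lemma \ref{lem:uniform} with $\epsilon=\delta$ and $x=n\delta$ shows that, with probability at least $1-e^{-n\delta}$,
\begin{equation}
\label{eq:E3}
\sum_{i\in A}\log\frac{g_\vartheta}{f_0}(Y_i)\leq-\frac n2\rho_H(g_\vartheta,f_0)^2+30n\delta+60n\delta\Lambda\qquad\text{for all }\vartheta.
\end{equation}

\emph{Step 3: Comparison.} Suppose that \eqref{eq:E1}--\eqref{eq:E3} hold, and let $g=g_\vartheta$ correspond to $\hat\theta$ in \eqref{eq:dominate}. Lemma \ref{lem:delete} with $\theta=\theta^*$ and $\epsilon=\delta$ gives
$$\sum_{i\in A}\log\frac g{f_0}(Y_i)\geq\sum_{i\in A}\log\frac{\hat f_n}{f_0}(Y_i)-n\delta\geq-25n\delta-60n\delta\Lambda.$$
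By \eqref{eq:E3}, $\rho_H(g,f_0)^2\leq110\delta+240\delta\Lambda$. By \eqref{eq:dominate}, $\rho_H(f^R_{\hat\theta},g)^2\leq2-2e^{-\delta/2}\leq\delta$. Hence
$$\rho_H(f^R_{\hat\theta},f_0)^2\leq222\delta+480\delta\Lambda.$$
The densities $\hat f_n$ and $f^R_{\hat\theta}$ agree on $K$, so they give the same mass $p_1$ to $K^c$. With $p_0=\IP(Y\notin K)\leq\delta$,
\begin{align*}
\int_{K^c}\left(\hat f_n^{1/2}-f_0^{1/2}\right)^2d\mu&\leq p_1+p_0\leq2(\sqrt{p_1}-\sqrt{p_0})^2+3p_0\\
&\leq2\int_{K^c}\left((f^R_{\hat\theta})^{1/2}-f_0^{1/2}\right)^2d\mu+3\delta.
\end{align*}
We conclude that $\rho_H(\hat f_n,f_0)^2\leq2\rho_H(f^R_{\hat\theta},f_0)^2+3\delta\leq447\delta+960\delta\Lambda\leq1700\,\delta\Lambda$.
\end{proof}

\section{Conclusion and Related Questions}
\label{sec:conclusion}
The Laguerre sieve estimator needs no tail or smoothness conditions, tolerates contamination, and remains consistent for degrees up to $o(n^2)$. Its robustness comes from the fact that each observation contributes a polynomial of bounded degree in the parameters.

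Some questions remain. Our upper and lower bounds differ by a factor $\log n$, and we do not know whether the estimator really loses it. If $q>s$ and $W$ is bounded away from zero, the lower bound is void for large $n$. The convolution with $T_1$ may then make $a$ smaller than \eqref{eq:dp} suggests. Theorem \ref{thm:main} would benefit from this, but we have not determined the minimax rate in that case. Lastly, Corollary \ref{cor:R} gives neither the parametric rate nor asymptotic normality for the plug-in estimator of $R_0$.

\section{Appendix}
\subsection{Proofs of Section \ref{subsec:discussion}}
\label{app:discussion}

\begin{proof}[Proof of Corollary \ref{cor:R} and Theorem \ref{thm:consistency}(a)]
Let $e_j$ and $\hat e_j$ be the means of $e^{-rS_j}$ under $f_0$ and $\hat f_n$. As $e^{-rS_j}\in[0,1]$, we have $|\hat e_j-e_j|\leq\rho_H(\hat f_n,f_0)$. Let $e_I,e_G,\hat e_I,\hat e_G$ be the Laplace transforms at $r$ of the true and estimated densities. By independence, $e_1=\IE(e^{-rT_1})e_I$ and $e_2=e_1e_G$, and likewise for the estimates. Therefore
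$$\hat e_I-e_I=\frac{\hat e_1-e_1}{\IE(e^{-rT_1})},\qquad\hat e_G-e_G=\frac{\hat e_G(e_1-\hat e_1)+\hat e_2-e_2}{e_1}.$$
The second identity proves the corollary.

For the theorem, fix $\delta\in(0,1/2]$ and $R$ with $\IP(\max(S_1,S_2)>R)\leq\delta$. For large $n$, condition (ii) holds because $m=o(n^2)$, and $a^2\leq\delta$ by Lemma \ref{lem:approx} and \eqref{eq:dp}. Theorem \ref{thm:main} and the Borel--Cantelli lemma give $\limsup\rho_H(\hat f_n,f_0)^2\leq1700\,\delta\log(1/\delta)$ almost surely. Letting $\delta\to0$ along a sequence yields $\rho_H(\hat f_n,f_0)\to0$ almost surely. On this event both Laplace transforms converge for all $r>0$. The continuity theorem gives weak convergence, and the convergence is uniform because $F_I$ and $F_G$ are continuous.
\end{proof}

Both lower bounds use bumps. Fix $b\in C_c^\infty(-2,2)$ with $b\geq0$, $\|b\|_2=1$ and $b\geq1/2$ on $[-1,1]$. Put $b_{z,\lambda}(x)=\lambda^{-1/2}b((x-z)/\lambda)$.

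\begin{lemma}
\label{lem:bump}
Let $0<\lambda\leq w_0$, and let $v$ be a sum of $N$ bumps $b_{z,\lambda}$ whose intervals $[z-2\lambda,z+2\lambda]$ are disjoint and lie in $(0,6R]$. Then $\|v\|_{(s)}^2\leq\kappa(s,w_0)N(R/\lambda^2)^s$.
\end{lemma}
\begin{proof}
In the variable $t=(x-z)/\lambda$ we have $\cD=R\lambda^{-2}(-\partial_t\,y(t)\,\partial_t+\lambda^2y(t)/4)$ with $y(t)=(z+\lambda t)/R$. On $[-2,2]$ the affine function $y$ and its slope are bounded by $6$. Hence $\|\cD^jb_{z,\lambda}\|_2$ is at most $(R/\lambda^2)^j$ times a constant depending on $j$ and $w_0$. The supports are disjoint, so by \eqref{eq:norms} the norm $\|v\|_{(2j)}$ is at most $\sqrt N$ times this bound, and $\|v\|_2=\sqrt N$. For $2j\geq s$, H\"older's inequality gives $\|v\|_{(s)}^2\leq\|v\|_2^{2-s/j}\|v\|_{(2j)}^{s/j}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}(b)]
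For $R\geq1$ consider the model with $C\equiv1$ and
$$W\sim\mathcal U[3R,4R],\quad T_1|W\sim\mathcal U[0,W],\quad I_1,I_2\sim\mathcal U[R,2R],\quad G\sim\mathcal U[3R,4R].$$
For fixed degrees, the set $\{f_\theta\}$ is compact for $\rho_H$ by \eqref{eq:dp}. It does not contain $f_0$, since $S_1$ is unbounded under each $f_\theta$. This settles the case where $m_n$ has a bounded subsequence.

Otherwise there is $\eta>0$ with $m=m_n\geq\eta n^2$ along a subsequence, to which we restrict. Put $\chi=\sqrt{mR}/n\geq\sqrt{\eta R}$. We will show that the maximum of the likelihood is too large to be attained near $f_0$. Below, $\lesssim$ hides constants which depend only on $b$.

The serial interval $Z=S_2-S_1$ lies in $[2R,5R]$, and its density is at most $1/R$. Formula \eqref{eq:f} becomes
\begin{equation}
\label{eq:funif}
f_{\phi_1,\phi_2}(Y)=\frac1W\int_{S_1-W}^{S_1}\int_0^\infty\phi_1(x)\phi_1(x')\phi_2(Z+x-x')\,dx'\,dx.
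\end{equation}

\emph{Step 1: A lower bound for the maximum.} Let $\lambda=H\sqrt{R/m}$, where $H$ is a large constant depending only on $b$. Let $n$ be so large that $\lambda\leq1/4$. The function $v=(b_{R/2,\lambda/4}+b_{5R/2,\lambda/4})/\sqrt2$ is supported on two intervals $J_1\subseteq[R/4,3R/4]$ and $J_2\subseteq[9R/4,11R/4]$ of length $\lambda$. By Lemmas \ref{lem:bump} and \ref{lem:approx} with $s=1$, there is $\theta_1$ with $\rho_H(\phi_{\theta_1},v^2)\lesssim1/H$. For large $H$, the density $\phi_{\theta_1}$ thus gives mass at least $1/4$ to each of $J_1$ and $J_2$. The interval $[S_1-W,S_1]$ contains $I_1\in[R,2R]$ and has length at least $3R$. So it contains $J_2$ if $S_1\geq11R/4$, and $J_1$ otherwise.

For $z\in[2R,5R]$ let $k_z=\Pi_mb_{z,\lambda}$ and $d_z=b_{z,\lambda}-k_z$. Lemma \ref{lem:bump} and \eqref{eq:norms} give $\|d_z\|_2\lesssim1/H$ and $\int_R^\infty(d_z')^2\lesssim\lambda^{-2}$. Hence
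$$\sup_{x\geq R}d_z(x)^2\leq2\int_R^\infty|d_zd_z'|\lesssim\frac1{H\lambda}.$$
For large $H$ it follows that $k_z^2\geq1/(16\lambda)$ on $[z-\lambda,z+\lambda]$. Restricting $x$ and $x'$ in \eqref{eq:funif} to the appropriate interval $J_1$ or $J_2$, we obtain
$$f_{\phi_{\theta_1},k_{Z_i}^2}(Y_i)\geq\frac{2^{-10}}{R\lambda},\qquad i=1,\dots,n.$$
We combine these functions by a standard Gaussian averaging. Fix the data, let $\xi\in\IR^n$ be standard normal, and put $U=\sum_i\xi_ik_{Z_i}$. Then $f_{\phi_{\theta_1},U^2}(Y_i)=\xi^\top\Sigma_i\xi$, where $\Sigma_i$ is positive semi-definite with trace at least $2^{-10}/(R\lambda)$. Diagonalising $\Sigma_i$ and using the concavity of the logarithm gives
$$\IE_\xi\log(\xi^\top\Sigma_i\xi)\geq\log\operatorname{tr}\Sigma_i+\IE\log\xi_1^2.$$
Also $\IE_\xi\log\|U\|_2^2\leq\log n$, because $\|k_z\|_2\leq1$. Since $U^2/\|U\|_2^2$ belongs to the sieve and $1/(R\lambda n)=\chi/(HR^2)$, we get
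\begin{equation}
\label{eq:maxlow}
\exp\left(\cL_n(\hat\theta)/n\right)\geq\kappa_1\chi/R^2,
\end{equation}
where $\kappa_1>0$ depends only on $b$.

\emph{Step 2: Regularity of the serial interval density.} Let $\theta\in\Theta$ be arbitrary, and write $u_j=u_{\theta_j}$, $\phi_j=u_j^2$ and $\psi=\phi_1*\phi_2$. Differentiating $\psi(x)=x\int_0^1\phi_1(xt)\phi_2(x-xt)\,dt$ gives
$$x\psi'(x)=\psi(x)+\int_0^xy\phi_1'(y)\phi_2(x-y)\,dy+\int_0^xy\phi_2'(y)\phi_1(x-y)\,dy.$$
By the Cauchy--Schwarz inequality, the square of the first integral is at most
$$4x\psi(x)\int_0^xyu_1'(y)^2\phi_2(x-y)\,dy,$$
and similarly for the second. Since $\int_0^\infty yu_j'(y)^2dy\leq m+1/2$ by \eqref{eq:norms},
$$\int_R^\infty\frac{(\psi')^2}\psi\leq3\left(\frac1{R^2}+\frac{8(m+1/2)}R\right)\leq\frac{40m}R.$$
Under $f_\theta$, the density of $Z$ is $\phi_Z(z)=\int_0^\infty\phi_1(x)\psi(x+z)\,dx$, which is smooth and positive for $z>0$. Again by Cauchy--Schwarz, $\phi_Z'(z)^2/\phi_Z(z)\leq\int_0^\infty\phi_1(x)\psi'(x+z)^2/\psi(x+z)\,dx$. Therefore $\int_R^\infty((\sqrt{\phi_Z})')^2\leq10m/R$.

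\emph{Step 3: An upper bound for the likelihood.} Let $\rho=\rho_H(f_\theta,f_0)$ and $g=(\sqrt{\phi_Z}-R^{-1/2})_+$. The true density of $Z$ is at most $1/R$, so $\|g\|_2\leq\rho$. Divide $[2R,5R]$ into $3n$ cells of length $R/n$. Let $h_l$ be the supremum of $\phi_Z$ on cell $l$, and let $n_l$ be the number of $Z_i$ in it. As in the large sieve argument of \citet{G67}, on each cell $J$ we use $\sup_Jg^2\leq\frac nR\int_Jg^2+2\int_J|gg'|$. Together with $\phi_Z\leq2/R+2g^2$ and Step 2, this yields
$$\frac1n\sum_lh_l\leq\frac{6+2\rho^2}R+\frac{4\rho}n\sqrt{\frac{10m}R}\leq\frac{13(1+\rho\chi)}R.$$
Write $h_l=(h_l/n_l)\,n_l$ for the occupied cells, and apply Jensen's inequality with weights $n_l/n$ to each factor. This gives
$$\frac1n\sum_{i=1}^n\log\phi_Z(Z_i)\leq\log\left(\frac1n\sum_lh_l\right)+\log\left(\frac1n\sum_ln_l^2\right).$$
Each cell has probability at most $1/n$, so $\IE\sum_ln_l^2\leq2n$. Thus $\sum_ln_l^2\leq4n$ with probability at least $1/2$. Moreover $f_\theta(Y)\leq\phi_Z(Z)/(3R)$ by \eqref{eq:funif}. On this event we therefore have, for all $\theta$,
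$$\exp\left(\cL_n(\theta)/n\right)\leq18\left(1+\chi\,\rho_H(f_\theta,f_0)\right)/R^2.$$
Comparison with \eqref{eq:maxlow} shows that $\rho_H(\hat f_n,f_0)\geq\kappa_1/18-1/\chi$. Choose $R$ with $\sqrt{\eta R}\geq36/\kappa_1$. Then $\IP(\rho_H(\hat f_n,f_0)\geq\kappa_1/36)\geq1/2$ for all large $n$ in the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Note that $n\delta_n=\delta_n^{-1/(2s)-1/(2q)}$.

(a) Lemma \ref{lem:approx} and \eqref{eq:dp} give $a^2\leq6M^2\delta_n$. Let $R=4M\delta_n^{-1/q}$. Since $\max(S_1,S_2)\leq W+I_1+I_2+G$, Markov's inequality gives $\IP(\max(S_1,S_2)>R)\leq4\delta_n$. For $q=\infty$ this probability is zero. Furthermore $\sqrt{mR}\leq\sqrt{8M}\,n\delta_n$ and $\log(1/\delta_n)\leq2s\,\delta_n^{-1/(2s)}\leq2s\,n\delta_n$. Hence $\delta=\kappa_2\delta_n$ satisfies $a^2\leq\delta$ and condition (ii) for some $\kappa_2=\kappa_2(s,M)\geq2$. For $q=s$ it satisfies (i) without any moment condition, since then $m\leq2n\delta_n$. In both cases $e^{-n\delta}\leq\delta$. If $\delta\leq1/2$, Theorem \ref{thm:main} bounds the risk by $1700\,\delta\log(1/\delta)+6\delta$. Otherwise the risk is at most $2\leq4\delta$. As $\delta\geq1/n$, the claim follows.

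(b) Put $R=4\delta_n^{-1/q}$, $\lambda=w_0\delta_n^{1/(2s)-1/(2q)}\leq w_0$ and $N=\lfloor R/(12\lambda)\rfloor$. For large $n$,
$$1\leq\frac{n\delta_n}{6w_0}\leq N\leq\frac{n\delta_n}{3w_0},\qquad\frac R{\lambda^2}=\frac4{w_0^2}\delta_n^{-1/s}.$$
Let $z_{j,i}=R+(12j+6i-9)\lambda$ for $1\leq j\leq N$ and $i\in\{0,1\}$. These points are $6\lambda$ apart and lie in $[R+3\lambda,2R-3\lambda]$. Let $b_*=b_{1,1/4}$ and $p=p_0/n$, where $p_0\leq1/16$ is a small constant depending on $(s,q,w_0)$. For $\omega\in\{0,1\}^N$, let $f_\omega$ be the density of $Y$ when $\phi_G=b_*^2$ and
$$\sqrt{\phi_I}=\sqrt{1-Np}\;b_*+\sqrt p\sum_{j=1}^Nb_{z_{j,\omega_j},\lambda}.$$
We have $Np\leq p_0\delta_n/(3w_0)$. For small $p_0$, Lemma \ref{lem:bump} therefore gives $\|\sqrt{\phi_I}\|_{(s)}\leq\|b_*\|_{(s)}+1$. Also $\IE(I_1^q)\leq2^q+Np\,8^q/\delta_n\leq8^q$ if $q<\infty$, and $I_1\leq8$ if $q=\infty$. So all these densities lie in $\cS(s,q,M_0)$ with $M_0=\max(8,\|b_*\|_{(s)}+1)$.

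The events $E_{j,i}=\{W\leq\lambda,\ -2\lambda\leq S_1-z_{j,i}\leq3\lambda\}$ are disjoint. Under $f_\omega$, the event $E_{j,i}$ has probability $\bar p:=p\,\IP(W\leq\lambda)$ if $i=\omega_j$, and probability zero otherwise. Given an estimator $\tilde f$, let $y_{j,i}=(\int_{E_{j,i}}\tilde f\,d\mu)^{1/2}$, and let $\tilde\omega_j$ maximise $y_{j,i}$ over $i$. Then
$$\rho_H(\tilde f,f_\omega)^2\geq\sum_{j=1}^N\left((y_{j,\omega_j}-\sqrt{\bar p})^2+y_{j,1-\omega_j}^2\right)\geq\frac{\bar p}2\,\#\{j:\tilde\omega_j\neq\omega_j\},$$
because $(y-\sqrt{\bar p})^2+y^2\geq\bar p/2$ for all $y$. If $\omega$ and $\omega'$ differ in one coordinate, then $\rho_H(f_\omega,f_{\omega'})^2\leq4p$ by \eqref{eq:dp}. The two laws of the sample are then within $2\sqrt{p_0}\leq1/2$ in total variation. Under this condition, Assouad's lemma \citep[Theorem 2.12]{T09} states that the expected number of wrong coordinates is at least $N/4$ for some $\omega$. The maximal risk is therefore at least $N\bar p/8\geq p_0\delta_n\IP(W\leq\lambda)/(48w_0)$.
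\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Condition on the first half of the sample, and put $r_m=\rho_H(\hat f^{(m)},f_0)^2$. The summands of $T(m,m')$ lie in $[-1,1]$. By Proposition 3 of \citet{BB18}, whose squared distance is $\rho_H^2/2$, they have mean at most $2r_m-\frac3{16}r_{m'}$ and second moment at most $3(r_m+r_{m'})$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, the variable
$$\Delta_{m,m'}=T(m,m')-3nr_m+\tfrac3{32}nr_{m'}$$
satisfies $\IE\exp(\Delta_{m,m'}/32)\leq1$. So $\Delta=\max_{m,m'}\Delta_{m,m'}$ has mean at most $64\log(2+2\log_2n)$. For every $m$, the definition of $\hat m$ gives
$$-T(m,\hat m)=T(\hat m,m)\leq\max_{m'}T(m,m')\leq3nr_m+\Delta.$$
Together with $\Delta_{m,\hat m}\leq\Delta$, this yields $\frac3{32}nr_{\hat m}\leq6nr_m+2\Delta$. Since $\delta_n^{-1/s}\leq n^2$, one of the candidates $m$ satisfies the condition of Theorem \ref{thm:rates}(a). Take expectations for this $m$ and use $\delta_n\geq1/n$.
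\end{proof}

\subsection{Proofs of Section \ref{subsec:proof}}
\label{app:proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Define
$$\Xi(\vartheta)=\frac12\sum_{i:Y_i\notin B}\log\frac{g_\vartheta}{f_0}(Y_i)+\frac n2\rho_H(g_\vartheta,f_0)^2-n\IP(Y\in B).$$
Since $\int_{B^c}\sqrt{g_\vartheta f_0}\,d\mu+\IP(Y\in B)\leq\exp(-\rho_H(g_\vartheta,f_0)^2/2+\IP(Y\in B))$, we have $\IE e^{\Xi(\vartheta)}\leq1$. Let $\sigma$ be the uniform distribution on the product of the two spheres. By Fubini's theorem and Markov's inequality, $\int e^\Xi d\sigma\leq e^x$ with probability at least $1-e^{-x}$. Fix data for which this holds, and fix any $\vartheta$ with $\Xi(\vartheta)>-\infty$. For the other $\vartheta$ there is nothing to prove.

Let $V_j=\vartheta_j\cos\tau_j+U_j\sin\tau_j$, where $U_j$ is uniform on the unit sphere of $\vartheta_j^\perp$ and $\tau_1,\tau_2,U_1,U_2$ are independent. From now on $\IE$ refers to these four variables. Under the uniform distribution on the sphere of $\IR^{D_j}$, the angle to $\vartheta_j$ has a density of at least $\pi^{-1}\sin^{D_j-2}t$ on $(0,\pi)$, and the direction in $\vartheta_j^\perp$ is uniform and independent of it. For $V_j$ the direction is again uniform and independent, and the angle $|\tau_j|$ has a density of at most $2/(\pi\epsilon)$. So $V_j$ has a density $p_j$ with respect to the uniform distribution, and
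$$p_j(V_j)\leq\frac2\epsilon|\sin\tau_j|^{-(D_j-2)}.$$
Lemma \ref{lem:angle} gives $\IE\log|\sin\tau_j|\geq\log\epsilon$. Hence $\IE\log p_j(V_j)\leq D_j\log(1/\epsilon)$. By Jensen's inequality,
$$\IE\log\frac{e^{\Xi(V)}}{p_1(V_1)p_2(V_2)}\leq\log\int e^\Xi d\sigma\leq x,$$
and therefore
\begin{equation}
\label{eq:Xi}
\IE\,\Xi(V)\leq x+(D_1+D_2)\log(1/\epsilon).
\end{equation}

It remains to bound $\IE\,\Xi(V)$ from below. By \eqref{eq:near}, applied conditionally on $U_1,U_2$, we have $\IE\log g_V(Y_i)\geq\log g_\vartheta(Y_i)-12\epsilon$. Since $v\mapsto(v^\top\Gamma v)^{1/2}$ is a seminorm at each point and $\Gamma$ integrates to the identity,
$$\rho_H(\psi_{V_j},\psi_{\vartheta_j})^2\leq\|V_j-\vartheta_j\|_2^2=2-2\cos\tau_j\leq2\sin^2\tau_j.$$
By \eqref{eq:dp}, $\IE\rho_H(g_V,g_\vartheta)^2\leq6\epsilon$, and so $\IE\rho_H(g_V,f_0)^2\geq\frac12\rho_H(g_\vartheta,f_0)^2-6\epsilon$. Altogether,
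$$\IE\,\Xi(V)\geq\frac12\sum_{i:Y_i\notin B}\log\frac{g_\vartheta}{f_0}(Y_i)+\frac n4\rho_H(g_\vartheta,f_0)^2-n\IP(Y\in B)-9n\epsilon.$$
Combining this with \eqref{eq:Xi} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Let $\mathcal V$ be the span of the functions $x^ie^{-x/2}\Ind_{[0,R]}(x)$, $0\leq i<d$, and let $v_1,\dots,v_d$ be an orthonormal basis of $\mathcal V$. Then
$$\psi_\vartheta=\left(\sum_{j=1}^d\vartheta^{(j)}v_j\right)^2+\frac{(\vartheta^{(d+1)})^2}R\Ind_{[0,R]}+\frac{(\vartheta^{(d+2)})^2}R\Ind_{(R,2R]}$$
defines a quadratic family of dimension $d+2$.

Let $\theta\in\Theta_m$. The coefficient of $x^i$ in $\sum_k\theta^{(k)}L_k(x)$ is at most $\sqrt{m+1}\binom mi/i!\leq\sqrt{2m}\,m^i/(i!)^2$ in absolute value. Let $v\in\mathcal V$ be obtained from $u_\theta\Ind_{[0,R]}$ by dropping the powers $i\geq d$, and put $\eta=e^{-d}/12$. Using $i!\geq(i/e)^i$, $d^2\geq2e^4mR$ and $de^{-d}\leq1/e$, we find on $[0,R]$ that
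$$|u_\theta-v|\leq\sqrt{2m}\sum_{i\geq d}\left(\frac{e^2mR}{i^2}\right)^i\leq\sqrt{2m}\sum_{i\geq d}(2e^2)^{-i}\leq\sqrt{2m}\,e^{-2d}\leq\frac{de^{-2d-2}}{\sqrt R}\leq\frac\eta{\sqrt R}.$$
Let $z=(\int_0^R\phi_\theta)^{1/2}\leq1$. Then $\|v\|_2\leq z+\eta$. The inequality $(x+y)^2\leq(1+\eta)(x^2+y^2/\eta)$ gives
$$\phi_\theta^R\leq(1+\eta)\left(v^2+\frac\eta R\Ind_{[0,R]}\right)+\frac{1-z^2}R\Ind_{(R,2R]}.$$
The right hand side is a multiple of some $\psi_\vartheta$, and the multiple is its integral. This integral is at most $(1+\eta)((z+\eta)^2+\eta)+1-z^2$. The last expression increases in $z$, so it is at most
$$(1+\eta)\left((1+\eta)^2+\eta\right)\leq(1+\eta)^4\leq\exp(e^{-d}/3).$$
This completes the proof.
\end{proof}

\end{document}
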